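# The Memory Threshold of Online Sparse Estimation and High-dimensional Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory an online algorithm needs in order to exploit sparsity optimally. An $s$-sparse principal component in dimension $d$ can be detected from $\widetilde O(s)$ samples if all of them are stored, which takes $\widetilde O(sd)$ bits. It can also be detected from $\widetilde O(s^2)$ samples with $\widetilde O(d)$ bits. We prove that there is no trade-off between these two methods. For every $\delta>0$ and $d\ge s^{C_\delta}$, every one-pass algorithm with $s^{1-\delta}d$ bits of memory needs $s^{2-\delta}$ samples. The bound is unconditional and allows unlimited computation. The same threshold appears in sparse linear regression with correlated covariates. Below it, the risk exceeds the optimal rate by a polynomial factor at sample sizes up to nearly $s^2$. With $\widetilde O(sd)$ bits, the optimal rate is attained up to logarithms for every covariance. We obtain a corresponding regret lower bound for sparse linear contextual bandits with knapsacks. The proof shows that a streaming algorithm below the threshold is no more informative than one that compresses each coordinate separately.

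## 1. Introduction

Online methods for high-dimensional decision problems are attractive because they do not keep their data. Ma, Xia and Jiang (2023) use this argument for sparse contextual bandits with knapsacks (CBwK). They replace the LASSO, which stores the whole history, by an online hard-thresholding estimator, which stores a $d\times d$ matrix. Their rates are optimal when the covariates are well conditioned. Behind their work lies a more basic question: what is the least memory with which a sparse model can be learned at the optimal rate?

There are two natural scales. A first-order method keeps about $d$ numbers. A batch method needs about $s$ samples, and so keeps about $sd$ numbers. For sparse principal component analysis (PCA), the classical method at the first scale uses about $s^2$ samples. One might expect the sample size to fall gradually from $s^2$ to $s$ as the memory grows from $d$ to $sd$. Running time does behave this way, since $n$ samples suffice in time $\exp(\widetilde O(s^2/n))$ (Ding et al., 2024).

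We show that memory behaves differently. The sample complexity stays at $s^{2-o(1)}$ until the memory is almost large enough to hold a minimal data set. It then drops to $s^{1+o(1)}$.

### 1.1 Main Results and Contributions

First, we prove a general indistinguishability theorem (Theorem 1). Hide a weakly correlated Gaussian vector on $s$ unknown coordinates of a white-noise stream. An algorithm with $s^{1-\delta}d$ bits cannot notice it within $s^{2-\delta}$ samples. For sparse PCA, with $d$ superpolynomial in $s$ and $\log d=s^{o(1)}$, this determines the sample complexity on both sides of the threshold (Theorem 2).

| Memory in bits | Samples |
|---|---|
| between $d\,\mathrm{polylog}(d)$ and $s^{1-\Omega(1)}d$ | $s^{2\pm o(1)}$ |
| at least $sd\,\mathrm{polylog}(d)$ | $s^{1\pm o(1)}$ |

Second, we apply the theorem to sparse regression and CBwK. Below the threshold, a moderate condition number $\kappa$ forces risk nearly $\kappa s/n$ and regret nearly $\sqrt{\kappa sT}$ (Theorems 3 and 4). Without a memory limit, neither rate involves $\kappa$. For regression, we show that $\widetilde O(sd)$ bits already remove it (Proposition 1).

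Third, we introduce a method for streaming lower bounds. At every step we replace the algorithm's posterior on the support by the posterior of an experiment that observes each coordinate through its own channel. The information in these channels is bounded by the *current* memory, so it does not accumulate over time.

### 1.2 Related Literature

Memory lower bounds for sparse Gaussian problems have mostly concerned memory smaller than one sample. Steinhardt and Duchi (2015) show that sparse regression with $M$ bits needs about $sd/M$ samples. Garg et al. (2026) prove $nM=\Omega(d^{0.99}/s)$ for sparse PCA, and also treat multiple passes. Neither bound exceeds the ordinary statistical limit when $M\ge d$. Shamir (2014) and Dagan and Shamir (2018) handle larger memory, for a single pair of coordinates whose correlation is polynomially small in $d$. The recent preprint arXiv:2612.42591 also studies memory–sample trade-offs in high-dimensional statistics; we have not compared its bounds with ours in detail.

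Superlinear memory bounds are known for other problems. Learning sparse parities requires $\Omega(sd)$ bits or exponentially many samples in $s$ (Raz, 2016; Kol et al., 2017; Garg et al., 2018). Those proofs use the orthogonality of distinct parities, which fails for sparse Gaussian models with overlapping supports. Brown et al. (2022) give bounds for certain classification problems that decay with the length of the stream. For dense isotropic regression, Sharan et al. (2019) and OpenAI (2026) show that subquadratic memory slows convergence to high precision.

The gap between $s$ and $s^2$ samples is known for polynomial-time algorithms under the planted clique conjecture (Berthet and Rigollet, 2013b). Kelner et al. (2024) and Buhai et al. (2024) connect sparse regression to a negatively spiked covariance, and we use their type of instance. Our proof borrows the energy-increment argument (Frieze and Kannan, 1999), decorrelation by revealing random coordinates (Montanari, 2008; Raghavendra and Tan, 2012), and Gaussian strong data processing (Erkip and Cover, 1998).

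## 2. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $\|v\|_\Sigma^2=v^\top\Sigma v$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a finite vector, $\|\cdot\|_1$ is the sum of absolute values. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. Total variation, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $I$. The notation $\widetilde O$ hides logarithmic factors, and $C_\delta$ is a sufficiently large constant depending only on $\delta\in(0,1)$.

## 3. Online Learning with Bounded Memory

An *$M$-bit algorithm* reads the samples once, in order. Between samples it keeps one of $2^M$ states. The next state is an arbitrary measurable function of the current state, the current sample, the time, and a random string that is free to access. Outputs and decisions are functions of the same quantities.

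### 3.1 Hidden sparse structure

For simplicity let $d=sD$; leftover coordinates can be filled with noise. Divide the coordinates into $s$ blocks of size $D$, and arrange $n$ samples as the rows of an $n\times d$ matrix. Column $c=(j,a)$ is denoted by $x(c)\in\mathbb R^n$.

Under the null law $\mathbb P_0$, all entries are independent $N(0,1)$. For $\sigma\in[D]^s$, the planted law $\mathbb P_\sigma$ changes only the columns $(j,\sigma_j)$, $j\in[s]$. In row $t$ these $s$ entries have law $N(\mu_t,\Sigma)$, independently over $t$. Write $\mu(j)=(\mu_{1,j},\dots,\mu_{n,j})$.

**Assumption 1.** For some $A\ge1$,
$$\|\Sigma-I\|_{\max}\le \frac As,\qquad \|\Sigma^{-1}-I\|_{\max}\le \frac As,\qquad \max_j|\mu(j)|^2\le s^{-\delta}.$$

Thus each coordinate and each pair of coordinates is only slightly perturbed. The spectrum of $\Sigma$ can still be far from that of $I$.

## 4. The Memory Threshold for Online Sparse Estimation

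**Theorem 1.** *Let $s\ge C_\delta$ and $d\ge s^{C_\delta}$. Suppose that Assumption 1 holds and that*
$$d\le M\le \frac{s^{1-\delta}d}{A^2},\qquad n\le\frac{s^{2-\delta}}{A^3}.$$
*For every $M$-bit algorithm, the laws of its output under $\mathbb P_0$ and under $D^{-s}\sum_\sigma\mathbb P_\sigma$ are within total variation $s^{-2}$.*

Let $u_\sigma$ be the unit vector with entries $s^{-1/2}$ on the coordinates $(j,\sigma_j)$.

**Theorem 2 (Sparse PCA).** *Let $s\ge C_\delta$, $d\ge s^{C_\delta}$, $M\le s^{1-\delta}d$ and $n\le s^{2-\delta}$, and let $\sigma$ be uniform. No $M$-bit algorithm distinguishes $n$ samples of $N(0,I+u_\sigma u_\sigma^\top)$ from $n$ samples of $N(0,I)$ with advantage above $s^{-2}$. Every unit vector $\widehat u$ that such an algorithm outputs satisfies $\mathbb E\langle\widehat u,u_\sigma\rangle^2=O(s^{-2})$.*

Both exponents are optimal. Diagonal thresholding succeeds with $O(s^2\log d)$ samples and $\widetilde O(d)$ bits (Johnstone and Lu, 2009; Amini and Wainwright, 2009). Exhaustive search succeeds with the statistically optimal $O(s\log d)$ samples, which fit in $\widetilde O(sd)$ bits (Berthet and Rigollet, 2013a).

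**Remark 1.** A common route to streaming lower bounds gives blocks of samples to players with unlimited memory and counts the bits they exchange. Here a block of $\widetilde O(s)$ samples already determines the answer, and $\widetilde O(sd)$ bits suffice to transmit it. That route therefore stops at $nM\approx s^2d$. For $M=s^{1-\delta}d$ it can give at most $n\approx s^{1+\delta}$, whereas Theorem 2 gives $s^{2-\delta}$.

**Remark 2 (Idea of the proof).** Suppose first that each column is compressed separately, to far fewer than $s$ bits on average. We show that the likelihood ratio of a support is then almost linear in the low-degree posterior moments of any one column. For a general algorithm, we add a few bits to the memory so that these moments are stable and look independent on random columns. Linearity then lets us carry the separate-compression posterior through one update of the memory. The errors add over time and are never amplified.

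## 5. Application to Sparse Regression and Bandits with Knapsacks

For $\kappa\ge1$ and $\Delta\in(0,1]$, consider the model
$$x\sim N\big(0,\;I-(1-\kappa^{-1})u_\sigma u_\sigma^\top\big),\qquad y=\langle\theta,x\rangle+N(0,1),\qquad \theta=\Delta\sqrt\kappa\,u_\sigma, \tag{1}$$
with $\sigma$ uniform. The covariance has eigenvalues in $[1/\kappa,1]$. The vector $\theta$ is $s$-sparse, and $\|\theta\|_\infty\le1$ in the range considered below.

**Theorem 3 (Regression).** *Let $s\ge C_\delta$, $d\ge s^{C_\delta}$, and*
$$d\le M\le s^{1-\delta}d/\kappa^2,\qquad s\le n\le s^{2-\delta}/\kappa^3 .$$
*Take $\Delta^2=\min\{1,\kappa s^{1-\delta}/n\}$ in (1). Every predictor $\widehat f$, linear or not, that an $M$-bit algorithm produces from $n$ samples satisfies*
$$\mathbb E\big(\widehat f(x)-\langle\theta,x\rangle\big)^2\ \ge\ \frac1{16}\min\Big\{1,\frac{\kappa s^{1-\delta}}{n}\Big\}.$$

Just above the threshold, the condition number disappears.

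**Proposition 1.** *Let $x\sim N(0,\Sigma)$ with $\max_j\Sigma_{jj}\le1$, and $y=\langle\theta,x\rangle+N(0,1)$ with $\|\theta\|_0\le s$ and $\|\theta\|_\infty\le1$. Put $L=\log(dn)$ and suppose $n\ge CsL^2$. An $O(sdL^2)$-bit algorithm that does not know $\Sigma$ attains $\|\widehat\theta-\theta\|_\Sigma^2\le CsL^2/n$ with probability at least $1-1/n$.*

This algorithm uses exhaustive search.

In CBwK, a policy observes a context $x_t$ and chooses an arm or the void action. An arm yields a reward and consumes resources, both with means that are sparse linear functions of $x_t$. Regret is measured against the best feasible allocation for a decision maker who knows the parameters and all $T$ contexts.

**Theorem 4 (Regret).** *Assume the conditions of Theorem 3 with $n=T$. Let there be one arm with contexts and rewards as in (1), the void action, and budgets that never bind. Every $M$-bit policy has*
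$$\operatorname{Regret}\ \ge\ \tfrac14\min\Big\{T,\sqrt{\kappa s^{1-\delta}T}\Big\},$$
*even if the reward is revealed in every round.*

**Remark 3.** With unlimited memory and slack budgets, regret $\widetilde O(\sqrt{sT})$ is attainable for any covariance (Foster and Rakhlin, 2020; Gerchinovitz, 2013). Suppose instead that $M\le s^{1-4\eta}d$, and take $\kappa=s^\eta$ and $\delta=\eta/2$. Then the regret is $\Omega(s^{\eta/4}\sqrt{sT})$ for every horizon between $s^{1+\eta}$ and $s^{2-4\eta}$. This is consistent with Ma et al. (2023), who assume $\kappa=O(1)$ and use $d^2$ memory.

## 6. Discussion

Our results have three limitations. They concern one pass. They require $d$ to exceed a large power of $s$, which we have not optimized. For regression and bandits they cover only $\kappa\le(sd/M)^{1/2}$. We do not know whether the full factor $\kappa$ persists for larger condition numbers when $M$ is close to $sd$.

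---

# Supplement

## A. Proofs of Main Results

Constants may depend on $\delta$ but on nothing else, and $s$ is large. A quantity is *polynomial* if it is at most $s^{O(1)}$ with an exponent that does not depend on $D$. Put
$$\alpha=A/s\in[s^{-1},s^{-1/2}],\qquad \varepsilon=s^{-6},\qquad \ell=\lceil64/\delta\rceil .$$
Let $\phi:\mathbb R^n\to\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $\ell$. Then $N\le(n+1)^\ell$ is polynomial, and $\mathbb E_\gamma|\phi|^2=N$.

We use the following standard facts. Here $\mathsf T_\rho$ is the Gaussian noise operator, which multiplies the Hermite component of degree $k$ by $\rho^k$.

* **(F1)** $\|\mathsf T_\rho f\|_4\le\|f\|_{1+3\rho^2}$. Also, a quadratic polynomial $Q$ in Gaussian variables satisfies $\mathbb P(|Q|>t)\le C\exp(-ct/\|Q\|_2)$ (Janson, 1997).
* **(F2)** If $w$ and $x$ are $\rho$-correlated standard Gaussian vectors and $U$ is generated from $x$, then $I(w;U)\le\rho^2I(x;U)$. This is entropy decay under $\mathsf T_\rho$ (Gross, 1975).
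* **(F3)** For smooth $G$ and $p\ge1$, $\|G-\mathbb EG\|_p\le C_p\big\||\nabla G|\big\|_p$ under $\gamma$ (Pisier, 1986).
* **(F4)** For martingale differences $X_j$ and $p\ge2$ (Burkholder, 1973),
$$\Big\|\sum_jX_j\Big\|_p\le C_p\Big\|\sum_j\mathbb E[X_j^2\mid\text{past}]\Big\|_{p/2}^{1/2}+C_p\Big(\sum_j\|X_j\|_p^p\Big)^{1/p}.$$

### A.1 Compressing each column separately

An *experiment* consists of $s$ Markov kernels from $\mathbb R^n$ to finite sets $\mathcal U_j$. Under the null, the inputs $x_j$ are independent with law $\gamma$, and the outputs $U_j$ have laws $q_j$. Under the planted law, the inputs are the $s$ planted columns $\xi_1,\dots,\xi_s$, and the outputs have joint law $p$. Define
$$g=\frac{dp}{d(q_1\otimes\cdots\otimes q_s)},\qquad \Phi_j(u)=\mathbb E_0[\phi(x_j)\mid U_j=u].$$
Let $g_{-i}$ be the likelihood ratio of the outputs other than $U_i$.

The *information* of the experiment is $\sum_jI(x_j;U_j)$ under the null. The experiment is *admissible* if $\log|\mathcal U_j|\le s^{\log s}$ for all $j$ and its information is at most
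$$J=C_0\,(M/D)\log s ,$$
where $C_0$ is a large absolute constant.

**Lemma 1.** *For every admissible experiment and every $i$, there is a map $a_i(u_{-i})\in\mathbb R^N$ with $|a_i|\le3$, determined by the kernels $j\ne i$, such that*
$$\mathbb E_0\big|g(U)-g_{-i}(U_{-i})\,\langle a_i(U_{-i}),\Phi_i(U_i)\rangle\big|\le\varepsilon/s .$$

*Proof.* Work under the planted law. Let $r(\cdot\mid u_{-i})$ be the density of $\xi_i$ given $U_{-i}=u_{-i}$, with respect to $\gamma$. Then
$$g(u)=g_{-i}(u_{-i})\,\mathbb E_0[r(x_i\mid u_{-i})\mid U_i=u_i].$$
It therefore suffices to find $a_i$ with $\mathbb E\|r(\cdot\mid U_{-i})-\langle a_i,\phi\rangle\|_{L^1(\gamma)}\le s^{-7}$.

*Step 1: a latent variable.* Let $\Theta=\Sigma^{-1}$. Regressing $\xi_i$ on the other columns leaves independent noise of variance $1/\Theta_{ii}\ge1-\alpha$ per entry. Split off a part of variance $\alpha$, and write
$$\xi_i=\mu(i)+z+e,\qquad z=-\sum_{j\ne i}\frac{\Theta_{ij}}{\Theta_{ii}}\big(\xi_j-\mu(j)\big)+N(0,\alpha I).$$
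Here $e$ is independent of $(z,\xi_{-i})$ and has variance at least $1-2\alpha$ per entry. The entries of $z$ have variance $\Sigma_{ii}-1/\Theta_{ii}+\alpha\le3\alpha$.

In one row of $(z,\xi_{-i})$, the diagonal precision entry of $\xi_j$ is at most $\Theta_{jj}+\Theta_{ij}^2/(\alpha\Theta_{ii}^2)\le1+3\alpha$. From now on, indices $j$ omit $i$. Regressing $\xi_j$ on $(z,\xi_{<j})$ thus gives
$$\frac{\xi_j-\mu(j)}{\sqrt{\Sigma_{jj}}}=\rho_jw_j+\sqrt{1-\rho_j^2}\,\zeta_j,\qquad\rho_j^2\le4\alpha,$$
where $w_j\sim\gamma$ is a function of $(z,\xi_{<j})$ and $\zeta_j\sim\gamma$ is independent of these.

*Step 2: the other outputs reveal little about $z$.* Put
$$B=\alpha n+\log s,\qquad K_0=\alpha J+s\alpha B,\qquad K=s^{\delta/4}K_0 .$$
The hypotheses of Theorem 1 give $\alpha K_0=O(s^{-\delta}\log s)$. We claim that
$$\mathbb P\big(p(U_{-i}\mid z)>e^K\,p(U_{-i})\big)\le3s^{-8}. \tag{2}$$

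Let $p_j$ be the planted law of $U_j$, and define
$$\iota_j=\log\frac{p_j(U_j\mid w_j)}{p_j(U_j)},\qquad k_j(w)=\mathbb E[\iota_j\mid w_j=w].$$

We first bound $\mathbb Ek_j$. Let $Q_j$ be the law of $\xi_j$. Under $Q_j$, the quadratic polynomial $\log(dQ_j/d\gamma)$ has $L^2$ norm $O(|\mu(j)|+\alpha\sqrt n)=O(s^{-\delta/2})$. By (F1), the event $\{dQ_j/d\gamma>2\}$ has probability $O(\exp(-cs^{\delta/2}))$. Condition on its indicator. On the event, bound the information by $\log|\mathcal U_j|$. Off the event, bound it by the average relative entropy of the kernel to $q_j$. This gives $I(\xi_j;U_j)\le2I(x_j;U_j)+2$. By (F2),
$$\sum_j\mathbb Ek_j\le8\alpha(J+s).$$

Next we control fluctuations. Let $B(w)=8\alpha(n+|w|^2)+2\log s$. Data processing for the $\chi^2$ divergence gives
$$\mathbb E[e^{\iota_j}\mid w_j=w]\le(1-\rho_j^4)^{-n/2}e^{\rho_j^2|w|^2}\le e^{B(w)/2}/s .$$
Also $\mathbb E[e^{-\iota_j}\mid w_j]\le1$. Hence $\|\iota_j\|_p\le C_pB$.

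For $b\ge1$ and $0\le v\le e^{b}$ we have $v\log^2v\le Cb\,(v\log v-v+1)$. For $\iota>b$ we have $\iota^2\le Ce^{\iota-b/2}$. Taking $b=B(w)$ yields
$$\mathbb E[\iota_j^2\mid w_j=w]\le CB(w)\big(k_j(w)+\alpha\big). \tag{3}$$

Differentiating gives $\nabla k_j(w)=\rho_j(1-\rho_j^2)^{-1/2}\,\mathbb E[\zeta_j\iota_j\mid w_j=w]$. By Bessel's inequality and (3), $|\nabla\sqrt{k_j+\alpha}|^2\le C\alpha B(w)$. So (F3) gives $\|k_j+\alpha\|_p\le2\mathbb Ek_j+C_p\alpha B$. Summing over $j$, and using (3) and Cauchy–Schwarz,
$$\Big\|\sum_jk_j(w_j)\Big\|_p\le C_pK_0,\qquad\Big\|\sum_j\mathbb E[\iota_j^2\mid w_j]\Big\|_p\le C_pBK_0 .$$

The variables $\iota_j-k_j(w_j)$ are martingale differences for the filtration generated by $(z,\xi_{\le j},U_{\le j})$. Since $B\le K_0$, (F4) gives $\|\sum_j\iota_j\|_p\le C_ps^{1/p}K_0$. With $p=40/\delta$, Markov's inequality shows that $\sum_j\iota_j\le K/2$ except with probability $s^{-8}$.

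Finally,
$$\frac{p(U_{-i}\mid z)}{p(U_{-i})}=\prod_j\frac{p(U_j\mid z,U_{<j})}{p_j(U_j\mid w_j)}\;\cdot\;e^{\sum_j\iota_j}\;\cdot\;\frac{\prod_jp_j(U_j)}{p(U_{-i})}.$$
The first and last factors have expectation at most one, so each exceeds $s^8$ with probability at most $s^{-8}$. As $16\log s\le K/2$, this proves (2).

*Step 3: smoothing.* Let $\pi$ be the density of $z$ given $U_{-i}$, with respect to the law of $z$. Put $\pi'=\pi\mathbf 1\{\pi\le e^K\}$. By (2), the expected mass removed is at most $3s^{-8}$.

Let $\tau=s^{-\delta/4}\ge2\alpha$. Splitting $e$, write $\xi_i=\sqrt\tau\,\xi'+\sqrt{1-\tau}\,\zeta$. Here $\zeta\sim\gamma$ is independent of $(\xi',z,\xi_{-i})$, and $\xi'$ is $(\mu(i)+z)/\sqrt\tau$ plus independent Gaussian noise. The law $Q'$ of $\xi'$ has mean $\mu(i)/\sqrt\tau$ and variance $1+O(\alpha/\tau)$ per entry. Hence
$$\int(dQ'/d\gamma)^3\,d\gamma=\exp\!\big(O(|\mu(i)|^2/\tau+n\alpha^2/\tau^2)\big)\le2 .$$

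The squared correlation between corresponding entries of $z$ and $\xi'$ is at most $6\alpha/\tau$. By (F1), the measure that $\pi'$ induces on $\xi'$ has a density with respect to $Q'$ whose $L^4(Q')$ norm is at most $e^{18\alpha K/\tau}\le2$. By Cauchy–Schwarz, its density $r'$ with respect to $\gamma$ has $\|r'\|_2\le3$.

The measure induced on $\xi_i$ has density $\mathsf T_{\sqrt\tau}r'$. Let $a_i$ list its Hermite coefficients of degree at most $\ell$. Then $|a_i|\le3$, and the omitted terms have $L^2$ norm at most $3\tau^{\ell/2}\le3s^{-8}$. The total expected error is at most $6s^{-8}\le s^{-7}$. ∎

### A.2 Arrays of candidates

The ratio $g$ can be exponentially large, so small total variation errors under the null do not control it. We therefore work with a posterior over polynomially many candidates per block.

Let $f$ map outputs to $\mathbb R^N$, with $|f|\le R$ for a polynomial $R\ge1$. It is specified in Section A.3. Put $m=\lceil(sR/\varepsilon)^2\rceil$. For an array $\mathbf U=(U_{j,b})_{j\in[s],b\in[m]}$ and $\beta\in[m]^s$, define
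$$w(\beta)=m^{-s}g(U_{1,\beta_1},\dots,U_{s,\beta_s}),\qquad\widehat w=\frac{w}{\max\{1,\|w\|_1\}} .$$
A *null array* has independent entries $U_{j,b}\sim q_j$.

Our experiments will depend on a random variable $\omega$, and expectations include $\omega$. We use two terms.

* An experiment *has moments $f$* if $\mathbb E|\Phi_j(U_j)-f(U_j)|=O(\varepsilon)$ for every $j$, where $U_j\sim q_j$.
* An array is *nearly null given $\omega$* if its conditional law is within expected total variation $O(\varepsilon/R)$ of the law of a null array.

**Lemma 2.** *Consider an admissible experiment with moments $f$.*

*(a) For a null array, $\mathbb E\big|\|w\|_1-1\big|\le5\varepsilon$. Hence $\mathbb E\|w-\widehat w\|_1\le5\varepsilon$.*

*(b) For each $i$ there is a matrix $\mathbf B_i$, determined by the kernels and array entries of the blocks $j\ne i$, whose rows have Euclidean norms summing to at most $3$. For every nearly null array,*
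$$\mathbb E\sum_{b=1}^m\Big\|\widehat w(\,\cdot\,,\beta_i=b)-\tfrac1m\mathbf B_if(U_{i,b})\Big\|_1=O(\varepsilon).$$

*Proof.* (a) Let $w_{-i}$ be defined from $g_{-i}$. The mean of $g$ over $U_i$ is $g_{-i}$, and $\langle a_i,\Phi_i(U_i)\rangle$ has second moment at most $9$ given $U_{-i}$. Lemma 1 therefore gives
$$\mathbb E\big|\|w\|_1-\|w_{-i}\|_1\big|\le2\varepsilon/s+3/\sqrt m\le5\varepsilon/s .$$
Now $g_{-i}$ is the ratio of the admissible experiment whose $i$th kernel is constant. So we can remove the blocks one at a time.

(b) Let row $\beta_{-i}$ of $\mathbf B_i$ be $\widehat w_{-i}(\beta_{-i})\,a_i$, with $a_i$ evaluated at the entries selected by $\beta_{-i}$. For a null array, start from Lemma 1. Replace $w$ and $w_{-i}$ by $\widehat w$ and $\widehat w_{-i}$ using (a), and then replace $\Phi_i$ by $f$. Each replacement costs $O(\varepsilon)$. The quantity inside the expectation is at most $1+3R$, so the bound extends to nearly null arrays. ∎

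The next lemma lets us change the experiment when new side information arrives.

**Lemma 3.** *Let $\omega'$ be a function of $\omega$. Let $\mathcal E'$ and $\mathcal E$ be admissible experiments with moments $f$, determined by $\omega'$ and $\omega$ respectively. Suppose $\mathbf U$ is nearly null for $\mathcal E'$ given $\omega'$, and nearly null for $\mathcal E$ given $\omega$. Then*
$$\mathbb E\|\widehat w_{\mathcal E}(\mathbf U)-\widehat w_{\mathcal E'}(\mathbf U)\|_1=O(s\varepsilon).$$

*Proof.* Let $\mathcal H_i$ use the kernels of $\mathcal E'$ in blocks $j\le i$ and those of $\mathcal E$ in blocks $j>i$. Its information is at most $2J$, which does not affect Lemmas 1 and 2. Let $\mathbf U^i$ be a null array of $\mathcal H_i$, and put
$$h_i=\mathbb E\|\widehat w_{\mathcal H_i}(\mathbf U^i)-\widehat w_{\mathcal E'}(\mathbf U^i)\|_1 .$$
Then $h_s=0$, and it suffices to bound $h_0$.

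By the two hypotheses and the triangle inequality, $\mathbf U^0$ is nearly null for $\mathcal E'$ given $\omega'$. So is each $\mathbf U^i$, since it is obtained by resampling blocks from the null laws of $\mathcal E'$.

Apply Lemma 2(b) in block $i$. The experiments $\mathcal H_{i-1}$ and $\mathcal H_i$ share a matrix $\mathbf B$, and $\mathcal E'$ has a matrix $\mathbf B'$. Thus
$$h_{i-1}=\mathbb E\|(\mathbf B-\mathbf B')f(U)\|_1+O(\varepsilon),\qquad h_i=\mathbb E\|(\mathbf B-\mathbf B')f(U')\|_1+O(\varepsilon).$$
Here $U\sim q_i$ and $U'\sim q_i'$ follow the null laws of $\mathcal E$ and $\mathcal E'$, and are independent of the other blocks given $\omega$. Define
$$\operatorname{dist}(q,q')=\sup_{|v|\le1}\Big|\int|\langle v,f\rangle|\,d(q-q')\Big| .$$
The row norms of $\mathbf B-\mathbf B'$ sum to at most $6$, so $|h_{i-1}-h_i|\le6\,\mathbb E\operatorname{dist}(q_i,q_i')+O(\varepsilon)$.

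Let $\widehat q$ be the empirical law of block $i$ of $\mathbf U^0$. Symmetrization and the contraction inequality give $\mathbb E\operatorname{dist}(\widehat q,q_i)\le4R/\sqrt m$. Since $\mathbf U^0$ is nearly null for $\mathcal E'$, they also give $\mathbb E\operatorname{dist}(\widehat q,q'_i)\le4R/\sqrt m+O(\varepsilon)$. Hence $|h_{i-1}-h_i|=O(\varepsilon)$. Sum over $i$. ∎

### A.3 Proof of Theorem 1

*Step 0: rounding.* Partition $[-s,s]$ into cells of length $s^{-10}$, and add two unbounded cells. Let $\bar x$ denote the cell containing $x$.

On $[-s,s]^s$, the log-density of $N(\mu_t,\Sigma)$ relative to $N(0,I)$ has a gradient of $\ell_1$ norm $O(s^3)$. The complement of this cube has exponentially small probability under both laws. Now replace every entry by a fresh $N(0,1)$ variable conditioned on the same cell. This preserves $\mathbb P_0$ and changes each $\mathbb P_\sigma$ by $O(ns^{-7})$ in total variation.

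We may therefore assume that the algorithm reads only the rounded rows $\bar x_t$. Fixing its random string, we may also assume that it is deterministic. Let $\Lambda_t$ be the likelihood ratio of the $s$ rounded planted entries in row $t$. All expectations below are under $\mathbb P_0$. Write $\phi_c=\phi(x(c))$.

*Types.* To quantize a vector in $\mathbb R^N$, replace it by zero if its norm exceeds $N/\varepsilon$, and round its coordinates to multiples of $\varepsilon/N$. For a random vector with second moment at most $N$, the expected error is at most $2\varepsilon$. A *coarse type* is a quantized vector $V$, and we set $f(V)=V$.

A *fine type* at time $t$ is a pair $U=(V,\bar x)$, and we set $f(U)=S_{\bar x}V$. The linear map $S_{\bar x}$ updates Hermite moments after entry $t$ is observed:
$$(S_{\bar x}v)_{(a_1,\dots,a_t,0,\dots,0)}=v_{(a_1,\dots,a_{t-1},0,\dots,0)}\;\mathbb E[\mathrm{he}_{a_t}(x)\mid\bar x].$$
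Here $\mathrm{he}_a$ is the normalized univariate Hermite polynomial, and all other coordinates are zero. For a null entry, $\mathbb E|S_{\bar x}v|^2\le(\ell+1)|v|^2$.

The function $f$ is bounded by a polynomial $R$. A pair $(U,V)$ is described by a polynomial number $h$ of bits. Define the polynomial quantities
$$r_0=m\lceil msh(R/\varepsilon)^2\rceil,\qquad H=(r_0+m)sh .$$
We choose $C_\delta$ so that $D$ exceeds every polynomial quantity that occurs below.

Let $\mathcal C=(c_{j,b})$ consist of $m$ independent uniform columns from each block, independent of everything else.

*The invariant.* We construct records $\mathcal R_t$, each obtained from $(\mathcal R_{t-1},\bar x_t)$ by a fixed randomized rule. The record determines the state of the algorithm, a variable $\omega_t$, and a coarse type $V_c^t$ for every column. The variable $\omega_t$ determines an admissible experiment $\mathcal E_t$. We maintain three properties.

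* **(P1)** $\omega_t$ has at most $tH$ bits, and $\mathcal R_t$ has at most $2M$ bits.
* **(P2)** In every block, the average over $c$ of $\mathbb E\big|\mathbb E[\phi_c\mid\mathcal R_t]-V_c^t\big|$ is at most $3\varepsilon$.
* **(P3)** $\mathcal E_t$ has moments $f$ and information at most $J/2$. Its kernels read only the first $t$ rounded entries. The array $V^t_{\mathcal C}$ is nearly null for $\mathcal E_t$ given $\omega_t$.

At $t=0$ everything is constant. Suppose the construction is complete at time $t-1$. Put
$$\mathcal G=(\mathcal R_{t-1},\bar x_t),\qquad U_c=(V_c^{t-1},\bar x_t(c)).$$
Since $\bar x_t$ is independent of the past, $\mathbb E[\phi_c\mid\mathcal G]=S_{\bar x_t(c)}\mathbb E[\phi_c\mid\mathcal R_{t-1}]$. So (P2) gives, on average in every block,
$$\mathbb E\big|\mathbb E[\phi_c\mid\mathcal G]-f(U_c)\big|=O(\varepsilon). \tag{4}$$

*Step 1: stabilizing the moments.* Start with $\mathcal F$ consisting of the new state of the algorithm and $\omega_{t-1}$. Suppose that some function $Z$ of $\mathcal G$ with at most $H$ bits violates, in some block, the inequality
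$$\operatorname{avg}_c\ \mathbb E\big|\mathbb E[\phi_c\mid\mathcal F,Z]-\mathbb E[\phi_c\mid\mathcal F]\big|^2\le\varepsilon^2. \tag{5}$$
Then append $Z$ to $\mathcal F$. This raises $D^{-1}\sum_c\mathbb E|\mathbb E[\phi_c\mid\mathcal F]|^2$ by more than $\varepsilon^2$, and that sum is at most $sN$. After at most $sN/\varepsilon^2$ additions, (5) holds for all such $Z$ and all blocks.

By Jensen's inequality, (5) also holds when $Z$ uses independent randomness, whether or not we condition on that randomness. Let $V_c=V_c^t$ be the quantization of $\mathbb E[\phi_c\mid\mathcal F]$.

*Step 2: making the types nearly independent.* A *draw* picks one uniform column in each block and reports its pair $(U_c,V_c)$, but not its position. Let $e_j(r)\in[0,h]$ be the entropy of a fresh report from block $j$, given $\omega_{t-1}$ and $r$ independent draws. It is nonincreasing in $r$.

Given $\omega_{t-1}$ and $r$ draws, consider the $sm$ reports of the next $m$ draws. By the chain rule, the expected relative entropy between their joint law and the product of their marginals is at most
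$$m\sum_j\big(e_j(r)-e_j(r+m)\big).$$
Summing over the multiples $r$ of $m$ below $r_0$ gives at most $msh$. So for one such $r$, the expression is at most $(\varepsilon/R)^2$.

Let $\omega_t$ consist of $\omega_{t-1}$ and $r$ draws, and put $\mathcal R_t=(\mathcal F,\omega_t)$. Property (P1) holds because $M\ge D$ exceeds the polynomial overhead. Property (P2) follows from (5). By Pinsker's inequality, given $\omega_t$, the array $(U_{\mathcal C},V_{\mathcal C})$ is within expected total variation $\varepsilon/R$ of the product of its marginals.

*Step 3: the new experiments.* Let $Y$ stand for $U$ or $V$. Given $\omega_t$, take a uniform column $c$ of block $j$ and consider the pair $(\bar x_{\le t}(c),Y_c)$. From $\bar x_{\le t}(c)$, generate a maximally coupled copy that has exactly the null law. Extend that copy to a vector $x'\sim\gamma$ using independent randomness. The $j$th kernel of the experiment $\mathcal E^Y$ is the conditional law of $Y_c$ given $x'$.

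Its null output law is the law of $Y_c$ given $\omega_t$. By Step 2, $Y_{\mathcal C}$ is nearly null for $\mathcal E^Y$. The same holds if some blocks use $U$ and the others use $V$.

The columns are independent under $\mathbb P_0$, so $\sum_cI(\bar x_{\le t}(c);\omega_t)\le nH$. The coupling thus fails with probability at most $\sqrt{nH/D}$. By Cauchy–Schwarz, it changes the conditional moments by at most $2\sqrt N(nH/D)^{1/4}\le\varepsilon$ in expectation. Together with (4), (P2) and Jensen's inequality, this shows that $\mathcal E^U$ and $\mathcal E^V$ have moments $f$.

For each value $G$ of $\mathcal G$, independence of the columns gives
$$\sum_c\mathrm{KL}\big(\text{law of }\bar x_{\le t}(c)\text{ given }G\ \big\|\ \text{null law}\big)\le\log\frac1{\mathbb P_0(G)} .$$
The variable $\mathcal G$ has $2M+O(d\log s)$ bits. By convexity and data processing, the information of $\mathcal E^Y$ is therefore at most
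$$\frac1D\Big(2M+O(d\log s)+\log\frac1{\mathbb P_0(\omega_t)}\Big).$$
This is at most $J/2$ whenever $\mathbb P_0(\omega_t)\ge e^{-M}$.

The other values of $\omega_t$ have total probability at most $2^{nH}e^{-M}\le\varepsilon/R$. For them, use kernels that ignore their input and have the same output laws. This changes the moment errors by $O(\varepsilon)$. Setting $\mathcal E_t=\mathcal E^V$ gives (P3), with constants that do not depend on $t$.

*Step 4: tracking the posterior.* Let $F_t(\sigma)=\mathbb P_\sigma(\mathcal R_t)/\mathbb P_0(\mathcal R_t)$. Then
$$F_t(\sigma)=\mathbb E[F_{t-1}(\sigma)\Lambda_t\mid\mathcal R_t],$$
with $\Lambda_t$ evaluated on the columns of $\sigma$. For $\beta\in[m]^s$ put $\mathbf F_t(\beta)=m^{-s}F_t(c_{1,\beta_1},\dots,c_{s,\beta_s})$, and define
$$\mathrm{err}_t=\mathbb E\|\mathbf F_t-\widehat w_{\mathcal E_t}(V^t_{\mathcal C})\|_1 .$$
We have $\mathrm{err}_0=0$. We show that $\mathrm{err}_t\le\mathrm{err}_{t-1}+O(s\varepsilon)$ by three approximations.

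(i) *Adding the sample.* Let $\mathcal E^+$ report the output of $\mathcal E_{t-1}$ together with the rounded $t$th entry. It is admissible, has moments $f$, and has likelihood ratio $g\Lambda_t$, where $g$ is the ratio of $\mathcal E_{t-1}$. Two candidates coincide with probability at most $sm^2/D$, so $U_{\mathcal C}$ is nearly null for $\mathcal E^+$ given $\omega_{t-1}$.

Multiplication by $\Lambda_t$ preserves expected $\ell_1$ distances, because $\Lambda_t$ has mean one given the past and $\mathcal C$. For a null array, Lemma 2(a) thus gives $\mathbb E\|\widehat w_{\mathcal E_{t-1}}\Lambda_t-\widehat w_{\mathcal E^+}\|_1\le10\varepsilon$. After averaging over the new row, this norm is at most $2$, so the bound transfers to $V^{t-1}_{\mathcal C}$. Hence
$$\mathbb E\|\mathbf F_{t-1}\Lambda_t-\widehat w_{\mathcal E^+}(U_{\mathcal C})\|_1\le\mathrm{err}_{t-1}+O(\varepsilon).$$

(ii) *Changing the experiment.* Lemma 3, with $\omega'=\omega_{t-1}$ and $\omega=\omega_t$, gives
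$$\mathbb E\|\widehat w_{\mathcal E^+}(U_{\mathcal C})-\widehat w_{\mathcal E^U}(U_{\mathcal C})\|_1=O(s\varepsilon).$$

(iii) *Forgetting.* Let $\widehat w^{\,i}$ use the kernels and outputs of $\mathcal E^V$ in blocks $j\le i$, and those of $\mathcal E^U$ in blocks $j>i$. Apply Lemma 2(b) to $\widehat w^{\,i-1}$ and $\widehat w^{\,i}$ in block $i$. Up to expected error $O(\varepsilon)$, the slices of their difference are
$$\tfrac1m\mathbf B_i\big(f(U_c)-V_c\big),\qquad c=c_{i,b}.$$

The matrix $\mathbf B_i$ is determined by $\omega_t$ and the list $Z$ of types of the candidates in the other blocks. Given their positions, the new draws and $Z$ together form a function of $\mathcal G$ with at most $H$ bits. The column $c$ is uniform and independent of those positions. By (4), (5) and the quantization bound,
$$\mathbb E\big|\mathbb E[f(U_c)-V_c\mid\mathcal R_t,\mathcal C,Z]\big|=O(\varepsilon).$$
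Since $\|\mathbf B_iv\|_1\le3|v|$, it follows that $\mathbb E\big\|\mathbb E[\widehat w^{\,i-1}-\widehat w^{\,i}\mid\mathcal R_t,\mathcal C]\big\|_1=O(\varepsilon)$. The vector $\widehat w^{\,s}=\widehat w_{\mathcal E_t}(V^t_{\mathcal C})$ is a function of $(\mathcal R_t,\mathcal C)$. Summing over $i$ gives
$$\mathbb E\big\|\mathbb E[\widehat w_{\mathcal E^U}(U_{\mathcal C})\mid\mathcal R_t,\mathcal C]-\widehat w_{\mathcal E_t}(V^t_{\mathcal C})\big\|_1=O(s\varepsilon).$$

Now take conditional expectations given $(\mathcal R_t,\mathcal C)$ in (i) and (ii), and add (iii). This proves the recursion. Therefore $\mathrm{err}_n=O(ns\varepsilon)=O(s^{-3})$.

*Step 5: conclusion.* The likelihood ratio of $\mathcal R_n$ under the mixture is $\bar F=\mathbb E[\|\mathbf F_n\|_1\mid\mathcal R_n]$. By Lemma 2(a) and (P3),
$$\mathbb E|\bar F-1|\le\mathrm{err}_n+\mathbb E\big|\|\widehat w_{\mathcal E_n}(V^n_{\mathcal C})\|_1-1\big|=O(s^{-3}).$$
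The record contains the final state. Adding the rounding error from Step 0 proves the theorem. ∎

### A.4 Proof of Theorem 2

On the support, $\Sigma=I+\mathbf 1\mathbf 1^\top/s$ and $\Sigma^{-1}=I-\mathbf 1\mathbf 1^\top/(2s)$. Assumption 1 holds with $A=1$ and zero means. We may enlarge $M$ so that $M\ge d$. Theorem 1 then gives the first claim.

For the second, read one more sample $x$ and output $\mathbf 1\{|\langle\widehat u,x\rangle|>1\}$. The variance of $\langle\widehat u,x\rangle$ is $1$ under the null and $1+\langle\widehat u,u_\sigma\rangle^2$ under the planted law. So this test has advantage at least $c\,\mathbb E\langle\widehat u,u_\sigma\rangle^2$. Apply Theorem 1 with $\delta/2$ and $n+1$ samples. ∎

### A.5 Proof of Theorems 3 and 4

Put $\kappa'=\kappa(1+\Delta^2)\le2\kappa$. In model (1), $y\sim N(0,1+\Delta^2)$ and
$$x\mid y\ \sim\ N\Big(\frac{\Delta\,y}{\sqrt\kappa\,(1+\Delta^2)}\,u_\sigma,\ \ I-(1-1/\kappa')u_\sigma u_\sigma^\top\Big).$$

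Condition on $n+1$ responses and treat them as part of the random string. Except with probability $s^{-2}$, their squares sum to at most $4n(1+\Delta^2)$. In that case $|\mu(j)|^2\le4n\Delta^2/(\kappa s)\le s^{-\delta/2}$, and Theorem 1 applies with $A=2\kappa$ and $\delta/2$. Under the null, the covariates are independent of the responses.

Let $a\in\{\pm1\}$ be computed from the current state and the next covariate $x$, before its response $y$ is seen. The bit $a\operatorname{sign}(y)$ has mean zero under the null. It can be stored and output, so under (1),
$$\mathbb E[a\operatorname{sign}(y)]\le4s^{-2}.$$

Let $v=\langle\theta,x\rangle\sim N(0,\Delta^2)$. We have $|\mathbb E[\operatorname{sign}(y)\mid v]|\le\sqrt{2/\pi}\,|v|$ and $\mathbb E[\operatorname{sign}(v)\operatorname{sign}(y)]=\frac2\pi\arctan\Delta\ge\Delta/2$. Hence
$$\mathbb E[a\operatorname{sign}(y)]\ge\Delta/2-2\sqrt{2/\pi}\ \mathbb E\big[|v|\mathbf 1\{a\ne\operatorname{sign}v\}\big].$$
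Since $\Delta\ge s^{-1/2}$, the last two displays imply
$$\mathbb E\big[|v|\mathbf 1\{a\ne\operatorname{sign}v\}\big]\ge\Delta/4. \tag{6}$$

For Theorem 3, take $a=\operatorname{sign}\widehat f(x)$. The left side of (6) is at most $\mathbb E|\widehat f(x)-v|$, and Jensen's inequality gives the claim.

For Theorem 4, let $a=1$ exactly when the arm is pulled. The benchmark collects $\max\{v,0\}$ in each round, so the left side of (6) is the expected regret of that round. Sum over the $T$ rounds. ∎

### A.6 Proof of Proposition 1

The algorithm is a sparse version of the iterative Hessian sketch (Pilanci and Wainwright, 2016). Store the first $n_0=C_1sL$ covariates, and let $\widehat\Sigma$ be their empirical second moment. Split the remaining samples into $\lceil\log_2(sn)\rceil$ epochs of length $n_1\gtrsim n/L$. Start from $\widehat\theta=0$.

In each epoch, compute the average $b$ of $x(y-\langle\widehat\theta,x\rangle)$. Then replace $\widehat\theta$ by a minimizer $\theta^+$ of
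$$\|\vartheta-\widehat\theta\|_{\widehat\Sigma}^2-2\langle b,\vartheta-\widehat\theta\rangle$$
over $s$-sparse $\vartheta\in[-1,1]^d$.

Write $e=\theta-\widehat\theta$. We apply Bernstein's inequality, a net in the $\Sigma$-norm, and a union bound over supports. With probability at least $1-1/n$, in every epoch and for all $2s$-sparse $v$ and $v'$,
$$|v^\top(\widehat\Sigma-\Sigma)v'|\le0.1\|v\|_\Sigma\|v'\|_\Sigma,\qquad|\langle b-\Sigma e,v\rangle|\le C_2\sqrt{sL/n_1}\,(1+\|e\|_\Sigma)\|v\|_\Sigma .$$

Comparing the objective at $\theta^+$ and at $\theta$ gives, for $v=\theta^+-\theta$,
$$\|v\|_{\widehat\Sigma}^2\le2\langle b-\Sigma e,v\rangle+2v^\top(\Sigma-\widehat\Sigma)e .$$
When $n\ge CsL^2$ with $C$ large, this implies $\|v\|_\Sigma\le\frac12\|e\|_\Sigma+O(\sqrt{sL/n_1})$. The initial error is at most $s$, so the final squared error is $O(sL^2/n)$.

With high probability all stored numbers are at most $\mathrm{poly}(dn)$ in absolute value. Keeping $O(L)$ bits of each changes the objective uniformly by at most $(dn)^{-4}$, which does not affect the bound. The memory is $O(n_0dL)=O(sdL^2)$ bits. ∎
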